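# How Low Is "Low"? Dimensionality and Popularity Bias in Dot-Product Recommenders

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-dimensional dot-product recommenders tend to favor popular items, and Ohsaka and Togashi hypothesized that limited expressive power is a cause. Existing theory counts representable rankings or asks when all top-$K$ sets are representable. It does not say which items must suffer when the dimension is too small.

We answer this question for users who like items independently, with arbitrary probabilities. Given a recall target and an exposure cap for every item, we give an explicit formula for the least dimension that meets them, up to a factor depending only on the tolerated relative loss of recall. It follows that dot-product models nearly match, item by item, every recommender of comparable VC dimension. For $n$ items with Zipf popularity of exponent $\alpha<1$, we find the optimal top-$K$ accuracy in low dimension $d$, including its leading constant. Popularity bias turns out to be forced on every constant-factor-optimal model exactly when $d=o(K)$ and $d\le K^{1-\alpha}(n/K)^{o(1)}$.

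## 1 Introduction

Most large recommenders retrieve items by the inner product of a user vector and an item vector. The dimension $d$ of these vectors governs memory and latency, so there is steady pressure to keep it small.

Ohsaka and Togashi [14] observed that a small $d$ increases popularity bias and reduces catalog coverage and item fairness; see also [7]. They attributed this to expressive power and showed that at most $n^{\min\{K,2d\}}$ top-$K$ rankings of $n$ items are representable. A count, however, does not imply bias, since a small family of rankings can treat all items equally. Their second argument, based on convex cones, assumes that some popular items already outrank some long-tail items. This leaves the central question open: *does low dimension itself force an accurate model to neglect unpopular items?*

Later work approaches this question from two sides. On the geometric side, dimension $2K$ suffices to represent every top-$K$ set and is in general necessary [1, 19]. The extra cost of a margin is studied in [5, 20], and [3] gives triplet instances on which accuracy collapses in low dimension. None of these results involves item popularity. On the algorithmic side, popularity bias has been traced to the spectrum of the score matrix [11] and to training dynamics [4]. Such explanations leave open whether a better model of the same dimension could avoid the bias.

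We study the best possible model, for users whose likes are independent across items. Our first result determines how much dimension any list of item-level recall and exposure requirements costs, for every popularity distribution. Our second result solves the top-$K$ problem under Zipf popularity in low dimension and identifies the regime in which the hypothesis of [14] holds. The lower bounds apply to every user encoder and every training method.

The proofs use several known ideas. The lower bound combines Clarkson–Shor sampling [8] with the Upper Bound Theorem [12, 17], and is in the spirit of ratio-type deviation bounds [9]. The construction combines contention resolution [6], a likelihood encoder [18], and a planted second-moment argument like that of [13]. To our knowledge, the dimension formula, the matching construction, and the results for Zipf popularity are new.

## 2 Preliminary: Dot-Product Models and Item-Level Requirements

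Item $i\in[n]$ has *popularity* $p_i\in(0,1]$. A random user likes a set $Y\subseteq[n]$ that contains each $i$ independently with probability $p_i$.

A *$d$-dimensional model* consists of fixed item vectors $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^d$ and an *encoder*. The encoder is any map, possibly randomized, from $Y$ to a query $\mathbf q\in\mathbb R^d$ and a cutoff $\tau\in\mathbb R$. The user is shown the list
$$S=\{i:\langle\mathbf q,\mathbf v_i\rangle>\tau\}.$$
In a *top-$K$ model*, $|S|=K$ always. The encoder sees all of $Y$, so any failure is due to expressive power alone.

The *recall* of item $i$ is $\Pr[i\in S\mid i\in Y]$, its *exposure* is $\Pr[i\in S]$, and its *hit rate* is $\Pr[i\in S\cap Y]$. The *number of hits* on a set of items is the sum of their hit rates. For a top-$K$ model, the total number of hits is $K$ times the expected Precision@$K$.

A *specification* $(r,f)$ consists of numbers $r_i\in[0,1]$ and $f_i\in[p_ir_i,1]$. A model *meets* it if every item $i$ has recall at least $r_i$ and exposure at most $f_i$. Let $\dim(r,f)$ be the least $d\ge1$ for which some model does so.

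Throughout, $k=\lfloor d/2\rfloor$, and logarithms are natural unless a base is shown.

## 3 Theoretical Investigation

This section describes the two main results. Appendix A contains the formal statements and complete proofs.

**Characterizing the Required Dimension (cf. Appendices A.1 and A.2).** Let $\psi(\lambda)=\log\lambda-1+1/\lambda$ for $\lambda\ge1$, and $\psi(\lambda)=0$ otherwise. Define the *load* of a specification as
$$\mathsf D(r,f)=\sup_{0<t\le1/2}\ \frac1{\log(1/t)}\sum_{i}p_ir_i\,\psi\!\left(\frac{r_i}{f_i+t}\right).$$
Roughly, item $i$ occupies the interval $[f_i,r_i]$ with weight $p_ir_i$. The load is the largest average weight over a window $[t,1]$, measured on a logarithmic scale.

**Theorem 3.1** (informal; see Theorems A.1 and A.4). *For every popularity distribution and every specification, the required dimension is $\Theta_\varepsilon(1+\mathsf D)$, up to a factor $1-\varepsilon$ in each item's recall. The constants depend on $\varepsilon$ only.*

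**Example 3.2.** Let $H=\sum_ip_ir_i$. The term $\psi(r_i/(f_i+t))$ is at most the logarithmic length of $[f_i,r_i]\cap[t,1]$, so $\mathsf D\le H$.

- Suppose all items have the same recall target $\rho\le1/4$ and exposure caps at most $\rho^2$. Taking $t=\rho^2$ gives $\mathsf D=\Omega(H)$, so every hit costs a constant number of dimensions.
- Suppose instead that the items form tiers, and intervals from different tiers are disjoint. Then $\mathsf D$ is at most the largest number of hits in one tier.

Thus *items can share dimensions when they are served unequally*. This is the mechanism behind Theorem 3.3.

Theorem 3.1 also bears on whether the dot product should be replaced by a learned similarity [15]. Any recommender whose lists have VC dimension $V$ is matched by a dot-product model of dimension $O_\varepsilon(V)$, with no greater exposure and at least $1-\varepsilon$ times the recall on every item (Corollary A.5). By contrast, reproducing the lists themselves can require dimension polynomial in $n$ already for $V=2$ [2], and approximating them can require dimension exponential in $V$ [10].

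**When Popularity Bias Is Unavoidable (cf. Appendix A.3).** Let $p_i=i^{-\alpha}$ with $0<\alpha<1$, and let $n/K\to\infty$. Let $\mathrm{POP}=\Theta(K^{1-\alpha})$ be the number of hits obtained by showing everyone the $K$ most popular items. Call $d\ge2$ *low* if
$$d=o(K)\qquad\text{and}\qquad d\le K^{1-\alpha}(n/K)^{o(1)}.$$

**Theorem 3.3** (informal; see Theorems A.8 and A.9). *The following holds.*

- ***Accuracy:*** *If $d$ is low, the optimal number of hits is asymptotic to*
$$\min\left\{K,\ \mathrm{POP}+\frac{\lfloor d/2\rfloor}{\log\frac1{1-\alpha}}\,\log\frac{\log(n/K)}{\log(e+d/K^{1-\alpha})}\right\}.$$
- ***Forced bias:*** *If $d$ is low, every model within a constant factor of the optimum gets almost all its hits from head items that hold a vanishing share of the likes.*
- ***Avoidable bias:*** *Outside this regime, some model gives every item a constant fraction of its proportional share of the optimum.*

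We also describe what near-optimal lists look like. For example, suppose the gain from personalization is $O(\mathrm{POP})$. Then a user's list agrees with the most-popular list on all but $o(K)$ items on average.

## 4 Discussion and Future Direction

**Scope of the Curse.** The low regime concerns lists much longer than the embedding, as in candidate retrieval. Under our user model, expressive power does not force the bias of Theorem 3.3 when $d$ is comparable to $K$ or larger. Such bias would need another explanation, such as training or numerical precision. The doubly logarithmic factor in Theorem 3.3 grows slowly, so the explicit inequalities of Theorem A.1 are the appropriate tool for a finite catalog.

**Correlated Tastes.** The lower bound uses independence only through $\Pr[T\subseteq Y]\le\prod_{i\in T}p_i$. It also applies within each user segment when likes are independent given the segment. A matching characterization for mixtures of segments remains open.

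**Efficient and Sharper Constructions.** Our constructions establish expressive power, and we do not claim that their encoders can be learned efficiently; compare [21]. The lists in Theorem A.4 have varying length, whereas those in Appendix A.3 have length exactly $K$. We have not optimized the dependence on $\varepsilon$.

## 5 Conclusion

For users with independent likes, one explicit quantity determines the dimension needed to meet item-level recall and exposure requirements. It shows that a model saves dimensions by serving items unequally. Under Zipf popularity in low dimension, every constant-factor-optimal model must use this saving, and the long tail bears the cost.

## A Formal Statements and Proofs

For a vector $x$ and a set $T$, write $x^T=\prod_{i\in T}x_i$ and $x(T)=\sum_{i\in T}x_i$.

### A.1 Lower Bound on the Dimension

**Theorem A.1.** *Suppose a $d$-dimensional model meets $(r,f)$, and put $h_i=p_ir_i$. For all $x\in\mathbb R_{\ge0}^n$, $\varepsilon\in(0,1)$ and $t\in(0,1]$,*
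$$\sum_ih_i\log\Big(1+\frac{x_i}{p_i}\Big)\le\frac1{1-\varepsilon}\sum_ix_i(f_i+t)+k\log\frac1t+d\log\frac4\varepsilon.\tag{1}$$
*Consequently,*
$$\sum_ih_i\,\psi\!\left(\frac{(1-\varepsilon)r_i}{f_i+t}\right)\le k\log\frac1t+d\log\frac4\varepsilon,\tag{2}$$
*and $\dim(r,f)\ge\mathsf D((1-\varepsilon)r,f)/\log_2(8/\varepsilon)$.*

**Remark A.2.** Take $x_i=d/K$, $t=K/n$ and $\varepsilon=1/2$ in (1). Then the hit rates of every top-$K$ model satisfy
$$\sum_ih_i\log\Big(1+\frac d{Kp_i}\Big)\le\lfloor d/2\rfloor\log\frac nK+7d.$$
Each hit is charged to a fixed budget, and rarer items cost more.

Call $T\subseteq R\subseteq[n]$ *separable in $R$* if $T=\{i\in R:\langle\mathbf q,\mathbf v_i\rangle>\tau\}$ for some $\mathbf q$ and $\tau$. We use the Upper Bound Theorem in the following form [12, 17]: a $d$-polytope with at most $N$ vertices has at most $2\binom Nk$ facets.

**Claim A.3.** *If $|R|=N$ and $\varepsilon\in(0,1)$, then*
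$$\sum_{T\text{ separable in }R}(1-\varepsilon)^{|T|}\le(4/\varepsilon)^d\sum_{j\le k}\binom Nj.$$

*Proof of Claim A.3.* If $N\le d$, the left side is at most $2^d$. Let $N>d$. Each separable set has a cutoff different from all scores, so it stays separable under a small perturbation of the vectors. We may therefore assume general position.

The pairs $(\mathbf q,\tau)$ that strictly separate a given $T$ form an open polyhedral cone. Its closure is pointed, because the points affinely span $\mathbb R^d$. An extreme ray gives an oriented hyperplane $B$ through exactly $d$ points, such that $T$ consists of all points strictly above $B$ and some points on $B$. Let $\ell(B)$ be the number of points strictly above $B$. The left side is then at most $2^d\sum_B(1-\varepsilon)^{\ell(B)}$, where $B$ ranges over all oriented hyperplanes through $d$ points.

Keep each point independently with probability $\varepsilon$. With probability $\varepsilon^d(1-\varepsilon)^{\ell(B)}$, all points on $B$ are kept and none above it is. If at most $d$ points are kept, this happens for at most two $B$. Otherwise, each such $B$ defines a distinct facet of the convex hull of the kept points. Hence
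$$\varepsilon^d\sum_B(1-\varepsilon)^{\ell(B)}\le2\binom Nk,$$
and the claim follows. ∎

*Proof of Theorem A.1.* Put $\theta=1-\varepsilon$. For $T\subseteq[n]$, let $\mu(T)$ be the minimum of $x(S')$ over the sets $S'\supseteq T$ that are separable in $[n]$.

Let $R$ contain each $i$ independently with probability $x_i/(\theta+x_i)$. If $S'$ attains $\mu(T)$, then
$$\Pr[R\cap S'=T]=\frac{\theta^{-|T|}x^T}{\prod_{i\in S'}(1+x_i/\theta)}\ge\theta^{-|T|}x^Te^{-\mu(T)/\theta}.$$
On this event, $T$ is separable in $R$. Multiply by $\theta^{|T|}$, sum over $T$, and apply Claim A.3 together with $\sum_{j\le k}\binom Nj\le t^{-k}(1+t)^N$. This gives
$$\sum_Tx^Te^{-\mu(T)/\theta}\le(4/\varepsilon)^dt^{-k}\,\mathbb E(1+t)^{|R|}\le(4/\varepsilon)^dt^{-k}e^{t\,x([n])/\theta}.\tag{3}$$

The list $S$ shown to the user is separable in $[n]$, so
$$e^{-x(S)/\theta}\prod_{i\in S\cap Y}\Big(1+\frac{x_i}{p_i}\Big)=\sum_{T\subseteq S\cap Y}\frac{x^T}{p^T}e^{-x(S)/\theta}\le\sum_{T\subseteq Y}\frac{x^T}{p^T}e^{-\mu(T)/\theta}.$$
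The expectation of the right side is the left side of (3). Take logarithms and apply Jensen's inequality. Since the hit rates are at least $h_i$ and the exposures are at most $f_i$, we obtain (1).

For (2), put $\lambda_i=\theta r_i/(f_i+t)$ and $x_i=p_i\max\{\lambda_i-1,0\}$. Then
$$h_i\log(1+x_i/p_i)-x_i(f_i+t)/\theta=h_i\psi(\lambda_i).$$
Dividing (2) by $\log(1/t)$ for $t\le1/2$ gives the last assertion. ∎

### A.2 Matching Construction

**Theorem A.4.** *There is an absolute constant $C$ such that, for every $p$, every specification $(r,f)$ and every $\varepsilon\in(0,1)$,*
$$\dim((1-\varepsilon)r,f)\le5+C\varepsilon^{-3}\log(8/\varepsilon)\,\mathsf D(r,f).$$

**Corollary A.5.** *Let $\mathcal F\subseteq2^{[n]}$ have VC dimension at most $V$, where $V\ge1$. Let any rule choose a list $S\in\mathcal F$ from $Y$, with recalls $r$ and exposures $f$. Then*
$$\dim((1-\varepsilon)r,f)=O\big(V\varepsilon^{-3}\log^2(8/\varepsilon)\big).$$

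All our models are built from mutually orthogonal planes and use the cutoff $\tau=1$. Give the unit circle of each plane total measure one. To *place* item $i$ on an open arc $J_i$ with midpoint $\mathbf u$ and half-angle $\phi<\pi/2$, set $\mathbf v_i=\mathbf u/\cos\phi$.

The component of the query in each plane is either zero or a unit vector $s$. In the first case, the plane shows nothing. In the second, it shows exactly those of its items for which $s\in J_i$. Different planes do not interfere with each other.

We begin with two claims.

**Claim A.6.** *Suppose a set of items has $\sum_ip_ir_i=H$. Using $m\ge1$ planes, we can give each of them recall at least $(1-H/m)r_i$ and exposure at most $p_ir_i$, while showing at most $m$ of them to any user.*

*Proof of Claim A.6.* Assign the items one at a time to the plane whose current sum of $p_jr_j$ is smallest. Within a plane, use disjoint arcs. The encoder selects each liked item $i$ independently with probability $r_i$ and shows the earliest selected item of each plane. The probability that an earlier item in the plane of $i$ is selected is at most $H/m$, independently of whether $i$ is liked or selected. ∎

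Fix $(r,f)$ and $\varepsilon$, and write $\mathsf D=\mathsf D(r,f)$ and $h_i=p_ir_i$. Call $i$ *active* if $f_i<(1-\varepsilon)r_i$. An active item has $0<h_i\le f_i$. For such an item, define
$$w_i=\log\frac1{r_i+f_i},\qquad c_i=\log\Big(1+\frac{r_i}{f_i}\Big).$$
Note that $c_i\ge\log2$ and $f_i=e^{-w_i-c_i}$.

**Claim A.7.** *For every $v\ge\log(4/\varepsilon)$,*
$$\sum_{i\text{ active},\ w_i<v}h_i\min\{c_i,v-w_i\}\le42\,\mathsf Dv/\varepsilon^2.$$

*Proof of Claim A.7.* Put $t=\varepsilon e^{-v}/4$ and $\lambda_i=r_i/(f_i+t)$. For each $i$ in the sum, $e^{-v}<2r_i$, so $t\le\varepsilon r_i/2$. Hence $\lambda_i\ge1/(1-\varepsilon/2)$ and $\psi(\lambda_i)\ge\varepsilon^2/8$. Therefore
$$\min\{c_i,v-w_i\}=\log\frac{r_i+f_i}{\max\{f_i,e^{-v}\}}\le\log(4\lambda_i)\le\psi(\lambda_i)+1+\log4\le\frac{21\,\psi(\lambda_i)}{\varepsilon^2}.$$
Finally, $\sum_ih_i\psi(\lambda_i)\le\mathsf D\log(1/t)\le2\mathsf Dv$. ∎

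*Proof of Theorem A.4.* Put $W=8\log(8/\varepsilon)$.

**Step 1: inactive items and items of high recall.** The inactive items share one extra coordinate, on which item $i$ has the value $f_i$. The query has the value $1/U$ there, where $U$ is uniform on $(0,1)$ and independent of $Y$. Each inactive item then has exposure $f_i$ and recall $f_i\ge(1-\varepsilon)r_i$.

By Claim A.7 with $v=W+1$, the active items with $w_i<W$ have $\sum h_i=O(\mathsf DW/\varepsilon^2)$. Claim A.6 serves them with $1+O(\mathsf DW/\varepsilon^3)$ planes.

It remains to serve the active items with $w_i\ge W$. Number them in nondecreasing order of $w_i$, and take $m=\lfloor336\,\mathsf D/\varepsilon^3\rfloor+1$ new planes. Each item $i$ will be placed on an arc $J_i$ of measure $f_i$, which is less than $1/2$.

**Step 2: placing the arcs.** Consider the following experiment in one plane. It does not involve the user.

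1. Draw a uniform direction $s$.
2. *Mark* each item $i$ of the plane with $s\in J_i$, independently with probability $\pi_i=h_i/f_i$.
3. *Accept* a marked item $i$ if the sum of $c_j$ over the marked items $j<i$ is at most $w_i/2$.

Let $M$ be the set of accepted items. We place the items in order so that, in the plane of $i$,
$$\Pr[i\in M]\ge(1-\varepsilon/2)h_i.\tag{4}$$

Suppose all items before $i$ have been placed. For a plane $P$ and a direction $s$, let $\gamma(P,s)$ be the probability, given $s$, that the sum in rule 3 exceeds $w_i/2$. Replacing each $c_j$ by $\min\{c_j,w_i\}$ does not change this event. By Markov's inequality,
$$\gamma(P,s)\le\frac2{w_i}\sum_{j<i\text{ in }P,\ s\in J_j}\pi_j\min\{c_j,w_i\}.$$
Every $j<i$ has $w_j\le w_i$. So Claim A.7 with $v=2w_i$ bounds the average of $\gamma$ over $P$ and $s$ by
$$\frac2{mw_i}\sum_{j<i}h_j\min\{c_j,w_i\}\le\frac{168\,\mathsf D}{m\varepsilon^2}\le\frac\varepsilon2.$$
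By averaging over planes and rotations, some plane has an arc of measure $f_i$ on which $\gamma$ has mean at most $\varepsilon/2$. Place $i$ there. Later items do not affect whether $i$ is accepted, so (4) holds.

**Step 3: a second-moment bound.** Fix a plane, let $\nu$ be the law of $(s,M)$, and define
$$Z(Y)=\mathbb E_{\nu}\left[\frac{\mathbf 1\{M\subseteq Y\}}{p^M}\right].$$
This function is nondecreasing in $Y$, and $\mathbb EZ=1$.

Fix a possible accepted set $M=\{i_1<\dots<i_a\}$, and let $(s',M')$ have law $\nu$. Accepted items are marked, and $1+\pi_i/p_i=e^{c_i}$. Hence
$$\mathbb E[Z\mid M\subseteq Y]=\mathbb E\big[1/p^{M\cap M'}\big]\le\mathbb E_{s'}\exp\Big(\sum_{i\in M:\ s'\in J_i}c_i\Big).$$
The probability that $i_b$ is the last item of $M$ whose arc contains $s'$ is at most $f_{i_b}$. On this event, the exponent is at most $c_{i_b}+w_{i_b}/2$ by rule 3. If no arc of $M$ contains $s'$, the exponent is zero. Thus
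$$\mathbb E[Z\mid M\subseteq Y]\le1+\sum_be^{-w_{i_b}/2}.$$
We have $w_{i_b}\ge W$, and rule 3 gives $w_{i_b}\ge2(b-1)\log2$. The last sum is therefore at most
$$e^{-W/4}\sum_{b\ge1}2^{-(b-1)/2}\le\varepsilon^2/16.$$

Averaging over $M$ yields $\mathbb EZ^2\le1+\varepsilon^2/16$, and so $\mathbb E|Z-1|\le\varepsilon/4$. The law of $Y$ given $M\subseteq Y$ is the law of $Y\cup M$. By monotonicity of $Z$,
$$\mathbb E[\max\{1,Z\}\mid M\subseteq Y]\le\mathbb E\max\{1,Z(Y)\}+\mathbb E[Z(Y\cup M)-Z(Y)]\le1+\frac\varepsilon2.\tag{5}$$

**Step 4: the encoder.** Given $Y$, the encoder draws $(s,M)$ from the measure whose density with respect to $\nu$ is
$$\frac{\mathbf 1\{M\subseteq Y\}}{p^M\max\{1,Z(Y)\}},$$
and uses the direction $s$ in this plane. This measure has total mass at most one. With the remaining probability, the encoder uses zero.

Averaged over $Y$, the density equals $\mathbb E[1/\max\{1,Z\}\mid M\subseteq Y]$. By (5) and Jensen's inequality, this lies in $[1-\varepsilon/2,1]$.

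The exposure of $i$ is therefore at most $\nu(s\in J_i)=f_i$. Whenever the drawn set $M$ contains $i$, the item is both liked and shown. By (4), its hit rate is at least $(1-\varepsilon/2)^2h_i\ge(1-\varepsilon)h_i$. The total dimension is $5+O(\mathsf DW/\varepsilon^3)$. ∎

*Proof of Corollary A.5.* By the Sauer–Shelah lemma [16], $\mathcal F$ has at most $\sum_{j\le V}\binom Nj$ traces on any $N$ items. So Claim A.3 holds with $d=2V$ and with traces of $\mathcal F$ in place of separable sets.

The proof of Theorem A.1 uses no other geometry, provided we set $\mu(T)=\infty$ when no member of $\mathcal F$ contains $T$. It gives $\mathsf D((1-\varepsilon/2)r,f)\le2V\log_2(16/\varepsilon)$. Now apply Theorem A.4 with $\varepsilon/2$. ∎

### A.3 Popularity Bias under Zipf's Law

Fix $\alpha\in(0,1)$, and let $\beta=1-\alpha$ and $p_i=i^{-\alpha}$. We consider any sequence of parameters $(n,d,K)$ with $d\ge2$ and $n/K\to\infty$. Implicit constants may depend on $\alpha$.

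Let $\mathrm{OPT}$ be the supremum of the number of hits over all $d$-dimensional top-$K$ models. Define
$$\mathrm{POP}=\sum_{i\le K}p_i,\qquad L=\sum_{i\le n}p_i,\qquad G=\log\Big(e+\frac k{K^\beta}\Big),$$
$$\Lambda=\frac1{\log(1/\beta)}\max\Big\{0,\ \log\frac{\log(n/K)}G\Big\}.$$
Note that $\Lambda\to\infty$ if and only if $d\le K^\beta(n/K)^{o(1)}$.

**Theorem A.8.** *If $\Lambda\to\infty$, then $\mathrm{OPT}=(1+o(1))\min\{K,\ \mathrm{POP}+k\Lambda\}$.*

**Theorem A.9.**

*(a) Suppose $\Lambda\to\infty$ and $d=o(K)$, and fix $\delta\in(0,1)$. The items $i>K(n/K)^\delta$ have total popularity $(1-o(1))L$. In every top-$K$ model, they receive $o(\mathrm{OPT})$ hits.*

*(b) If $\Lambda=O(1)$ or $d=\Omega(K)$, some top-$K$ model gives every item recall $\Omega(\mathrm{OPT}/L)$.*

*(c) Suppose $\Lambda\to\infty$, and consider top-$K$ models with $(1-o(1))\mathrm{OPT}$ hits.*

- *If $k\Lambda=O(\mathrm{POP})$, then $\mathbb E|S\cap[K]|=(1-o(1))K$.*
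- *If $\mathrm{POP}=o(k\Lambda)$ and $k\Lambda\le K$, then for each fixed $\sigma\in(0,1)$, the share of hits on the items with $\log(i/K)\le G^{1-\sigma}\log^\sigma(n/K)$ tends to $\sigma$.*

Every parameter sequence has a subsequence covered by (a) or (b), so these two cases form a dichotomy.

Below, $h_i$ and $f_i$ denote the actual hit rates and exposures of a top-$K$ model, so that $\sum_if_i=K$. Put $y_i=\log(i/K)$ and $\kappa=\max\{k,K^\beta\}$. The upper bounds rest on the following claim.

**Claim A.10.** *For every top-$K$ model and all $1/\beta\le a\le b$,*
$$\sum_{i:\ a\le y_i\le b}h_i\le k\,\frac{\log(b/a)}{\log(1/\beta)}+O\Big(k+\frac{K^\beta}a\Big).$$

*Proof of Claim A.10.* For $v\ge1$, apply (1) with $\varepsilon=1/2$, $t=e^{-v}/v$, and
$$x_i=\frac\kappa K\min\{1,e^{v-y_i}\}\quad\text{if }0<y_i\le v/\beta,\qquad x_i=0\quad\text{otherwise.}$$
Then $\sum_ix_if_i\le\kappa$. Since $x_i\le\kappa e^v/i$, we also have $t\sum_ix_i\le\kappa/\beta$. For $y_i>0$, the inequality $\kappa\ge K^\beta$ gives $\log(1+x_i/p_i)\ge\varphi(y_i,v)$, where
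$$\varphi(y,v)=\min\{\alpha y,\ \max\{v-\beta y,0\}\}.$$
Using $d\le3k$, we obtain
$$\sum_{i>K}h_i\,\varphi(y_i,v)\le k(v+\log v)+O(\kappa).$$

For $y\in[a,b]$, we have $\varphi(y,v)=\varphi(y,\min\{v,b\})$, and $\varphi(y,v)=0$ when $v\le\beta a$. Moreover,
$$\int_0^\infty\frac{\varphi(y,v)}{v^2}\,dv=\int_{\beta y}^y\frac{v-\beta y}{v^2}\,dv+\alpha=\log\frac1\beta,$$
which does not depend on $y$. Therefore
$$\log\frac1\beta\sum_{a\le y_i\le b}h_i\le\int_{\beta a}^\infty\frac{k\min\{v,b\}+k\log v+O(\kappa)}{v^2}\,dv=k\log\frac ba+O\Big(k+\frac\kappa a\Big).$$
Since $\kappa/a\le k+K^\beta/a$, the claim follows. ∎

For the constructions, observe that a model with $|S|\le K$ can be turned into a top-$K$ model without losing hits. Choose a strictly separating query for each of the finitely many possible lists. Then perturb the item vectors and the queries so that no scores tie. The top $K$ items now contain the original list.

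*Proof of Theorem A.8.*

**Upper bound.** The items with $y_i<G/\beta$ have total popularity at most $K^\beta e^G/\beta=O(\kappa)$. Applying Claim A.10 to the remaining items gives, for any value of $\Lambda$,
$$\sum_ih_i\le k\Lambda+O(\kappa).\tag{6}$$
For $\Lambda\to\infty$, we prove the more precise bound
$$\sum_ih_i\le\sum_ip_if_i+k\Lambda+o(\mathrm{POP}+k\Lambda).\tag{7}$$
This suffices, because $\sum_ip_if_i\le\mathrm{POP}$ and $\sum_ih_i\le K$.

If $K^\beta\le k\sqrt\Lambda$, then (7) follows from (6). Otherwise $k=o(K^\beta)$, and eventually $G\le2$. Fix constants $a\ge2/\beta$ and $\varepsilon\in(0,1/2)$. By Claim A.10, the items with $y_i\ge a$ receive at most $k\Lambda+O(k+K^\beta/a)$ hits.

Let $A=\{i:y_i<a\}$, so that $p(A)=O_a(K^\beta)$. Apply (1) with $t=k/K^\beta$, with $x_i=\varepsilon p_i$ on $A$, and with $x_i=0$ elsewhere. This gives
$$h(A)\log(1+\varepsilon)\le\frac\varepsilon{1-\varepsilon}\sum_ip_if_i+k\log\frac{K^\beta}k+O_{a,\varepsilon}(k).$$
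Hence $h(A)\le\sum_ip_if_i+O(\varepsilon K^\beta)+o(K^\beta)$. Since $\varepsilon$ and $1/a$ can be arbitrarily small, (7) follows.

**Lower bound.** One plane can represent any rooted tree that has items stored at its nodes. Put the leaves on a quarter circle in left-to-right order, and place each item on an arc containing exactly the leaves below its node. The encoder can then show the items on any root-to-leaf path.

Define
$$b=\max\Big\{1,\Big\lfloor\frac K{k\Lambda^2}\Big\rfloor\Big\},\qquad g=\log_2(4\Lambda^3e^G),\qquad a_0=0,\qquad a_j=\Big\lceil\frac{a_{j-1}+g}\beta\Big\rceil.$$
Let $T$ be the largest integer with $T\le\Lambda$ and $2K2^{a_T}\le n$. We have $a_j\le(g+1)\beta^{-j}/\alpha$ and $g=O(G\log\Lambda)$, so $T=(1-o(1))\Lambda$.

Put $N=\min\{K,kT\}$. Take at most $\min\{k,K\}$ trees, one per plane, whose depths are at most $T$ and sum to $N$. Every internal node at depth $j-1$ has $2^{a_j-a_{j-1}}$ children.

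Each node at depth $j\ge1$ stores $b$ items of its own, with indices in $(K2^{a_j},2K2^{a_j}]$. These ranges are disjoint, and they are large enough because $b\min\{k,K\}\le K$. The root of the first tree stores the $K-Nb$ most popular items. Here $Nb\le\max\{N,K/\Lambda\}\le K$. Choosing one path in each tree therefore shows exactly $K$ items.

The encoder descends each tree and moves, whenever possible, to a child that stores a liked item. Since $b\ge K/(2k\Lambda^2)$, the expected number of liked items among the children of an internal node at depth $j-1$ is at least
$$2^{a_j-a_{j-1}}\,b\,(2K2^{a_j})^{-\alpha}\ge\frac{2^gK^\beta}{4k\Lambda^2}\ge\Lambda.$$
These items have not been examined before, so each step succeeds with probability at least $1-e^{-\Lambda}$. The number of hits is thus at least
$$(1-e^{-\Lambda})N+\Big(1-\frac NK-\frac1\Lambda\Big)\mathrm{POP}.$$
If $N=K$, this is $(1-o(1))K$. Otherwise $K>N=(1-o(1))k\Lambda\to\infty$. Then $\mathrm{POP}=o(K)$, and the expression is $(1-o(1))(k\Lambda+\mathrm{POP})$. ∎

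*Proof of Theorem A.9.*

(a) The first $K(n/K)^\delta$ items have total popularity $O(K^\beta(n/K)^{\delta\beta})=o(L)$. Apply Claim A.10 with $a=\delta\log(n/K)$ and $b=\log(n/K)$. The remaining items receive $O_\delta(k)+o(K^\beta)$ hits. We have $K^\beta=O(\mathrm{OPT})$, and $k=o(\mathrm{OPT})$ by Theorem A.8.

(b) If $\Lambda=O(1)$, then $G\to\infty$, so eventually $\kappa=k$ and (6) gives $\mathrm{OPT}=O(k)$. If $d=\Omega(K)$, the same bound is trivial. With $m=\min\{k,K\}$, we therefore have $\mathrm{OPT}=O(\min\{m,L\})$.

Apply Claim A.6 with $m$ planes and $r_i=\min\{1,m/(2L)\}$. Every item has recall at least $r_i/2=\Omega(\mathrm{OPT}/L)$. The lists have at most $K$ items, so they extend to top-$K$ lists.

(c) Suppose $k\Lambda=O(\mathrm{POP})$. Then $K\to\infty$ and $\mathrm{POP}+k\Lambda=o(K)$. Theorem A.8 and (7) show that
$$\mathrm{POP}-\sum_ip_if_i=\sum_{i\le K}(p_i-p_K)(1-f_i)+\sum_{i>K}(p_K-p_i)f_i$$
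is $o(K^\beta)$. All terms on the right are nonnegative.

If $\sum_{i>K}f_i\ge\eta K$ for a constant $\eta>0$, then exposure at least $\eta K/2$ falls on indices above $(1+\eta/2)K$. The right side would then be $\Omega_\eta(K^\beta)$, a contradiction. Hence $\sum_{i>K}f_i=o(K)$.

Now suppose $\mathrm{POP}=o(k\Lambda)$ and $k\Lambda\le K$. The total number of hits is $(1+o(1))k\Lambda$, and $\kappa=o(k\Lambda)$. The stated cutoff for $y_i$ equals $G\beta^{-\sigma\Lambda}$.

By the argument for (6), the items below the cutoff receive at most $\sigma k\Lambda+O(\kappa)$ hits. By Claim A.10, those above it receive at most $(1-\sigma)k\Lambda+O(\kappa)$. The two bounds add up to the total asymptotically, so both are asymptotically tight. ∎

## References

[1] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.

[2] N. Alon, S. Moran, A. Yehudayoff. Sign rank versus VC dimension. COLT, 2016.

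[3] D. Arvanitakis, V. Chatziafratis, Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346, 2026.

[4] A. Atamanyuk. Theoretical grounds for popularity bias in two-tower models trained with cosine-based loss. arXiv:2612.08068, 2026.

[5] K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

[6] C. Chekuri, J. Vondrák, R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. SIAM J. Comput., 2014.

[7] H. Chen, Y. Li. Preserving rare-item recall under a storage budget: quantization, distillation, and the limits of teacher fidelity. arXiv:2610.36267, 2026.

[8] K. L. Clarkson, P. W. Shor. Applications of random sampling in computational geometry, II. Discrete Comput. Geom., 1989.

[9] E. Giné, V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. Ann. Probab., 2006.

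[10] P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.

[11] S. Lin et al. How do recommendation models amplify popularity bias? An analysis from the spectral perspective. WSDM, 2025.

[12] P. McMullen. The maximum numbers of faces of a convex polytope. Mathematika, 1970.

[13] E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.

[14] N. Ohsaka, R. Togashi. Curse of "low" dimensionality in recommender systems. SIGIR, 2023.

[15] S. Rendle, W. Krichene, L. Zhang, J. Anderson. Neural collaborative filtering vs. matrix factorization revisited. RecSys, 2020.

[16] N. Sauer. On the density of families of sets. J. Combin. Theory Ser. A, 1972.

[17] R. Seidel. The upper bound theorem for polytopes: an easy proof of its asymptotic version. Comput. Geom., 1995.

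[18] E. C. Song, P. Cuff, H. V. Poor. The likelihood encoder for lossy compression. IEEE Trans. Inform. Theory, 2016.

[19] Z. Wang et al. $\mathbb R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. arXiv:2601.20844, 2026.

[20] O. Weller, M. Boratko, I. Naim, J. Lee. On the theoretical limitations of embedding-based retrieval. Preprint, 2025.

[21] A. Wikum, N. Mishra, A. Saberi, T. Wagner. Learning query encoders can be hard even when vector retrieval is geometrically easy. arXiv:2610.02749, 2026.
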